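\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\W}{\mathcal W}
\newcommand{\tL}{\widetilde L}
\newcommand{\tg}{\widetilde g}
\newcommand{\eps}{\varepsilon}

\title{A short proof of upper Lipschitz stability for a parabolic optimal control problem with a mixed pointwise constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We give a short proof of a theorem of H.~Khanh on parametric semilinear parabolic control problems with one mixed pointwise constraint. At a reference Karush--Kuhn--Tucker (KKT) point, the constraint is assumed to be nondegenerate in the control, the strengthened Legendre condition holds, and the second variation is positive on all nonzero solutions of the linearized state equation. Then the cost grows quadratically, and KKT points with uniformly close controls and parameters obey a Lipschitz estimate relative to the reference point. The proof absorbs the nonlinearity into the control and inserts two test functions into one identity. It improves the norm of the perturbation in the estimate from $L^\infty$ to $L^2$. States are estimated in the graph norm of the elliptic operator. This gives the original $H^2$ estimate under the elliptic regularity used in the original proof, and an example shows that the $H^2$ estimate can fail without it.}

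\medskip
\noindent{\bf Key words.} Parabolic optimal control, mixed constraint, Lipschitz stability, quadratic growth, Lagrange multipliers.

\noindent{\bf AMS Subject Classifications.} 49K20, 49K40, 90C31

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded domain with $C^2$ boundary, let $T>0$, and put $Q=\Omega\times(0,T)$. Given a parameter $w\in L^\infty(Q)$, problem $(P(w))$ asks for a bounded control $u$ and a bounded state $y$ such that
\begin{align}
&J(y,u,w)=\int_Q L(x,t,y,u,w)\,dxdt\to\inf, \label{P1}\\
&\partial_t y+Ay+f(x,t,y,w)=u+w\quad\text{in }Q, \label{P2}\\
&y=0\quad\text{on }\partial\Omega\times(0,T),\qquad y(0)=y_0, \label{P3}\\
&g(x,t,y,u,w)\le0\quad\text{a.e. in }Q. \label{P4}
\end{align}
Here $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$. We fix a parameter $\bar w$ and ask how far solutions and multipliers can move when $\bar w$ is replaced by a nearby $w$.

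Khanh \cite[Theorem 2.1]{Khanh} bounded this displacement by a multiple of $\|w-\bar w\|_{L^\infty(Q)}$ under a strict second-order condition, and obtained quadratic growth for $(P(\bar w))$ as well. That proof, the only one known to us, adapts a method of Alt \cite{Alt}. It estimates the multipliers in both $L^2$ and $L^\infty$. It carries coercivity from the linearized equation to differences of nonlinear states, and then to nearby points and multipliers. Finally it compares values of the Lagrangian at an auxiliary state.

Related problems have been treated by other methods. Malanowski and Tr\"oltzsch \cite{MT} use generalized equations for parabolic problems, and Alt, Griesse, Metla and R\"osch \cite{AGMR} study elliptic problems with mixed constraints. The estimate closest in form to ours is that of Osmolovskii and Veliov \cite{OV}, an $L^2$ bound valid in an $L^\infty$ neighbourhood. It concerns ordinary differential equations with pure control constraints, and needs coercivity only on an extended critical cone. The corresponding Banach space theorem allows only finitely many inequalities and so does not cover \eqref{P4}; see the survey \cite{JOV}.

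In this paper we prove Khanh's theorem by taking
\[
p=u+w-f(x,t,y,w)
\]
as the control. The cost and the mixed constraint keep their form, while the state equation becomes $\partial_ty+Ay=p$, which is linear and free of $w$. The difference of two feasible points, even for different parameters, then lies \emph{exactly} in the subspace on which the second variation is positive. There is no linearization error in the state equation, no auxiliary state, and no coercivity to carry anywhere. The adjoint state also drops out, leaving the single identity \eqref{key}. One test function in it bounds the multipliers, and a second bounds the state and the control. No $L^\infty$ estimate of the perturbed multipliers is needed. From parabolic theory we use only linear solvability with the energy estimate, and the weak maximum principle.

The individual devices are old. The substitution is the simplest case of feedback linearization. A different change of control, which simplifies the constraint instead of the equation, is used in \cite{MPT}. Subtracting two optimality systems and testing with the difference of the solutions is standard in stability analysis; compare \cite{DH,OV}. Lemma \ref{mult} is a dual version of the $L^2$ part of \cite[Lemma 5.1]{Khanh}, and Lemma \ref{coer} uses Hestenes' argument for Legendre forms \cite{Hestenes}. Our contribution is the observation that, after the substitution, nothing more is required.

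Section 2 contains the hypotheses and the theorem. Section 3 treats the state equation, Section 4 the multipliers, and Section 5 coercivity and quadratic growth. Section 6 completes the proof.

\section{Assumptions and the main result}

We write $\|\cdot\|_q$ for the $L^q(Q)$ norm of scalar or vector functions, and we omit the arguments $(x,t)$ and the symbol $dxdt$. Let $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. Let
\[
D=\{v\in V: Av\in H\},\qquad \|v\|_D=\|Av\|_H,
\]
be the domain of $A$. For Lipschitz coefficients $D=H^2(\Omega)\cap H^1_0(\Omega)$; see Remark \ref{compare}. Put $P=\partial_t+A$ and
\begin{gather*}
\W=W^{1,1}_2(0,T;D,H)=\{y\in L^2(0,T;D):\partial_ty\in L^2(Q)\},\\
\|y\|_\W=\|\partial_ty\|_2+\|Ay\|_2,\qquad \W_0=\{h\in\W:h(0)=0\}.
\end{gather*}
The feasible set $\Phi(w)$ consists of the pairs $(y,u)\in(\W\cap L^\infty(Q))\times L^\infty(Q)$ satisfying \eqref{P2}--\eqref{P4}. Fix $(\bar y,\bar u)\in\Phi(\bar w)$ with finite cost. A bar over $f$, $L$, $g$ or one of their derivatives means evaluation along $(\bar y,\bar u,\bar w)$.

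In the hypotheses, ``locally'' means on each bounded set of values of $(y,u,w)$, uniformly for a.a.\ $(x,t)\in Q$.

\medskip
\noindent{\bf (H1)} The matrix $(a_{ij})$ is symmetric and uniformly elliptic, with entries in $L^\infty(\Omega)$.

\smallskip
\noindent{\bf (H2)} $f$ is a Carath\'eodory function, $C^2$ in $y$, with $f_y\ge C_f$ for some $C_f\in\mathbb R$. The functions $f,f_y,f_{yy}$ are locally bounded and locally Lipschitz in $(y,w)$.

\smallskip
\noindent{\bf (H3)} $L$ and $g$ are Carath\'eodory functions, $C^2$ in $(y,u)$ and locally Lipschitz in $(y,u,w)$. Their first and second derivatives in $(y,u)$ are locally bounded and locally Lipschitz in $(y,u,w)$.

\smallskip
\noindent{\bf (H4)} $|\bar g_u|\ge\gamma_0$ a.e.\ in $Q$ for some $\gamma_0>0$.

\begin{definition}\label{kkt}
For $(y,u)\in\Phi(w)$, the set $\Lambda_\infty[(y,u),w]$ of Lagrange multipliers consists of all $(\varphi,e)\in(\W\cap L^\infty(Q))\times L^\infty(Q)$ such that, with the data evaluated along $(y,u,w)$,
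\begin{align}
&-\partial_t\varphi+A\varphi+f_y\varphi=-L_y-eg_y,\qquad\varphi(T)=0,\label{adj}\\
&L_u-\varphi+eg_u=0,\label{stat}\\
&e\ge0,\qquad eg=0.\label{comp}
\end{align}
\end{definition}

Let $\mathcal C_2$ be the space of pairs $(h,v)\in\W_0\times L^2(Q)$ with $Ph+\bar f_yh=v$.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}. Let $(\bar\varphi,\bar e)\in\Lambda_\infty[(\bar y,\bar u),\bar w]$ satisfy
\begin{equation}\label{ssc}
\int_Q\Big[(\bar L_{yy}+\bar e\bar g_{yy}+\bar\varphi\bar f_{yy})h^2+2(\bar L_{yu}+\bar e\bar g_{yu})hv+(\bar L_{uu}+\bar e\bar g_{uu})v^2\Big]>0
\end{equation}
for all $(h,v)\in\mathcal C_2\setminus\{(0,0)\}$, and suppose that, for some $\varrho>0$,
\begin{equation}\label{leg}
\bar L_{uu}+\bar e\bar g_{uu}\ge\varrho\quad\text{a.e. in }Q.
\end{equation}
Then there are $\eps,\kappa,C_*>0$ with the following properties.

\smallskip
\noindent{\rm(a)} If $(y,u)\in\Phi(\bar w)$ and $\|u-\bar u\|_\infty<\eps$, then
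\begin{equation}\label{growth}
J(y,u,\bar w)\ge J(\bar y,\bar u,\bar w)+\kappa\|u-\bar u\|_2^2.
\end{equation}
{\rm(b)} If $(y,u)\in\Phi(w)$, $\|u-\bar u\|_\infty<\eps$, $\|w-\bar w\|_\infty<\eps$ and $(\varphi,e)\in\Lambda_\infty[(y,u),w]$, then
\begin{equation}\label{lip}
\|y-\bar y\|_\W+\|u-\bar u\|_2+\|\varphi-\bar\varphi\|_2+\|e-\bar e\|_2\le C_*\|w-\bar w\|_2.
\end{equation}
\end{theorem}

\begin{remark}\label{compare}{\rm
Our hypotheses follow from those with the same names in \cite{Khanh}. Part (b) is slightly stronger than the statement there: $(y,u)$ need not be locally optimal, and the right-hand side contains $\|w-\bar w\|_2$, which is at most $|Q|^{1/2}\|w-\bar w\|_\infty$. Both theorems compare a perturbed point with the reference point, and neither asserts that perturbed solutions exist.

The space $D$ needs a comment. In \cite{Khanh} it is defined as $H^2(\Omega)\cap H^1_0(\Omega)$, and the proof relies on $L^2(0,T;H^2(\Omega))$ regularity for $P$ (estimate (3.5) there). Applied to $h=tv$ with $v\in D$, that regularity gives
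\begin{equation}\label{reg}
v\in V,\ Av\in H\quad\Longrightarrow\quad v\in H^2(\Omega).
\end{equation}
So \eqref{reg} is a tacit assumption of \cite{Khanh}. It holds when the $a_{ij}$ are Lipschitz \cite[Theorem 8.12]{GT}. Under \eqref{reg}, the two definitions of $D$ give the same sets $\Phi$, $\Lambda_\infty$ and $\mathcal C_2$, because the defining equations force $Ay$, $A\varphi$, $Ah\in L^2(Q)$. Moreover $\|v\|_{H^2}\le C\|v\|_D$ by the closed graph theorem. Theorem \ref{main} then yields every assertion of \cite[Theorem 2.1]{Khanh}.}
\end{remark}

If \eqref{reg} is dropped, the $H^2$ form of the estimate can be false. The following example shows this and is not used later.

\begin{example}{\rm
Let $\Omega=\{x\in\mathbb R^2:|x|<2\}$ and $A=-D_1(a(x_1)D_1)-D_2^2$, where $1/a(s)=2+\sin(s^{-2})$. Take $L=u^2$, $f=0$, $g=u-1$, $y_0=0$ and $\bar w=0$. With either definition of $D$, the stated hypotheses of both theorems hold at $\bar y=\bar u=\bar\varphi=\bar e=0$. Choose an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and for $n\ge3$ set
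\[
q_n(s)=s\chi(s)(1-\chi(ns)),\qquad b_n(s)=\int_{-1}^s\frac{q_n(\sigma)}{a(\sigma)}\,d\sigma,\qquad y_n=t\,b_n(x_1)\chi(x_2).
\]
Since $q_n/a\in C_c^\infty(-1,1)$ is odd, $b_n\in C_c^\infty(-1,1)$. The functions
\[
w_n=Py_n=\big(b_n(x_1)-tq_n'(x_1)\big)\chi(x_2)-tb_n(x_1)\chi''(x_2)
\]
are uniformly bounded. On $[\frac1n,\frac12]$ we have $b_n''(s)=2+\sin(s^{-2})-2s^{-2}\cos(s^{-2})$, so $\|D_1^2y_n\|_2\to\infty$. For every $\tau>0$, the pair $(\tau y_n,0)$ is a global solution of $(P(\tau w_n))$ with zero multipliers. Hence no bound $\|y-\bar y\|_{L^2(0,T;H^2)}\le C\|w-\bar w\|_\infty$ holds near $\bar w$.}
\end{example}

\section{Estimates for the state equation}

From here on the hypotheses of Theorem \ref{main} are in force. We first recall two classical linear estimates.

\begin{lemma}\label{lin}
For $c\in L^\infty(Q)$ and $r\in L^2(Q)$, the equation $Ph+ch=r$ has exactly one solution $h\in\W_0$. For each $M\ge0$:

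{\rm(i)} if $|c|\le M$, then $\|h\|_2+\|h\|_\W\le C_M\|r\|_2$, with $C_M$ independent of $c$ and $r$;

{\rm(ii)} if $c\ge-M$ and $r\in L^\infty(Q)$, then $\|h\|_\infty\le T\exp(MT)\|r\|_\infty$.
\end{lemma}

\begin{proof}
For bounded coefficients there is a unique weak solution $h$. It is a weak limit of Galerkin approximations $h_n$ with $h_n(0)=0$ and $\|h_n\|_2\le C_M\|r\|_2$ \cite[Section 7.1.2]{Evans}. Since $A$ is symmetric and independent of $t$, testing with $\partial_th_n$ gives $\|\partial_th_n\|_2\le\|r-ch_n\|_2$. The resulting bounds pass to $h$, and $Ah=r-ch-\partial_th$ gives (i).

For (ii), the function $m(t)=t\exp(Mt)\|r\|_\infty\ge0$ satisfies $m'+cm\ge|r|$. Testing the equation for $\pm h$ with $v=(\pm h-m)^+$ gives $\frac{d}{dt}\|v\|_H^2\le2M\|v\|_H^2$. As $v(0)=0$, we get $v=0$.
\end{proof}

In the rest of the paper, $0<\eps\le1$ and $(y,u,w)$ is any triple with
\begin{equation}\label{near}
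(y,u)\in\Phi(w),\qquad\|u-\bar u\|_\infty<\eps,\qquad\|w-\bar w\|_\infty<\eps.
\end{equation}
Constants $C$ depend only on the data and on $(\bar y,\bar u,\bar w,\bar\varphi,\bar e)$, and so does the meaning of ``$\eps$ small''. We set
\[
z=(y,Py),\qquad\bar z=(\bar y,P\bar y),\qquad d=z-\bar z,\qquad\delta=w-\bar w,
\]
and introduce the linear space
\[
X=\{(h,Ph):h\in\W_0\}\subset L^2(Q)^2 .
\]
Since $y(0)=\bar y(0)$, we have $d\in X$, whatever $w$ is.

\begin{lemma}\label{state}
We have $\|d\|_\infty\le C\eps$ and $\|y-\bar y\|_\W+\|u-\bar u\|_2\le C(\|d\|_2+\|\delta\|_2)$.
\end{lemma}

\begin{proof}
Subtracting the state equations shows that $h=y-\bar y$ solves
\begin{equation}\label{diff}
Ph+ch=u-\bar u+r,
\end{equation}
where $c=\int_0^1f_y(\bar y+\theta h,w)\,d\theta\in L^\infty(Q)$ and $r=\delta+f(\bar y,\bar w)-f(\bar y,w)$. By (H2), $c\ge C_f$ and $|r|\le C|\delta|$, so Lemma \ref{lin}(ii) gives $\|h\|_\infty\le C\eps$. Hence $|c|\le C$. Now \eqref{diff} gives both $\|Ph\|_\infty\le C\eps$ and $|u-\bar u|\le C(|d|+|\delta|)$. Finally, $\|h\|_\W\le C\|Ph\|_2$ by Lemma \ref{lin}(i) with zero potential.
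\end{proof}

\section{First-order conditions and stability of the multipliers}

For real $y,p,w$, define
\begin{gather*}
\tL(y,p,w)=L\big(y,\,p+f(y,w)-w,\,w\big),\qquad \tg(y,p,w)=g\big(y,\,p+f(y,w)-w,\,w\big),\\
K=\tL+\bar e\,\tg .
\end{gather*}
Note that $K$ contains only the reference multiplier. By the state equation, $\tL(z,w)=L(y,u,w)$ and $\tg(z,w)=g(y,u,w)$.

Let $\nabla$ denote the gradient in $(y,p)$. By (H2), (H3) and the chain rule, $K$ and $\tg$ are locally Lipschitz in $(y,p,w)$, and their gradients and Hessians are locally bounded and locally Lipschitz in $(y,p,w)$. The function $\bar z$ is bounded by \eqref{P2}. So, by Lemma \ref{state}, the values of $(z,w)$ and $(\bar z,\bar w)$ lie in one fixed ball, and all these bounds hold with one constant $C$.

\begin{lemma}\label{first}
If $(\varphi,e)\in\Lambda_\infty[(y,u),w]$, then $\varphi=\tL_p(z,w)+e\tg_p(z,w)$ and
\[
\int_Q\big(\nabla\tL(z,w)+e\nabla\tg(z,w)\big)\cdot\zeta=0\qquad\text{for all }\zeta\in X.
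\]
\end{lemma}

\begin{proof}
The chain rule, \eqref{stat} and \eqref{adj} give
\[
\tL_p+e\tg_p=L_u+eg_u=\varphi,\qquad \tL_y+e\tg_y=L_y+eg_y+\varphi f_y=\partial_t\varphi-A\varphi .
\]
For $\zeta=(h,Ph)$ the integral is thus $\int_Q[(\partial_t\varphi-A\varphi)h+\varphi(\partial_th+Ah)]$. It vanishes because $A$ is symmetric, $h(0)=0$ and $\varphi(T)=0$.
\end{proof}

Given $(\varphi,e)\in\Lambda_\infty[(y,u),w]$, put
\[
\eta=e-\bar e,\qquad G=\nabla K(z,w)-\nabla K(\bar z,\bar w).
\]
Applying Lemma \ref{first} at the perturbed and reference points and subtracting, we obtain
\begin{equation}\label{key}
\int_Q\big(G+\eta\nabla\tg(z,w)\big)\cdot\zeta=0\qquad\text{for all }\zeta\in X.
\end{equation}

\begin{lemma}\label{mult}
If $\eps$ is small and $(\varphi,e)\in\Lambda_\infty[(y,u),w]$, then
\[
\|e-\bar e\|_2+\|\varphi-\bar\varphi\|_2\le C(\|d\|_2+\|\delta\|_2).
\]
\end{lemma}

\begin{proof}
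Since $\tg_p(\bar z,\bar w)=\bar g_u$, (H4) and Lemma \ref{state} give $|\tg_p(z,w)|\ge\gamma_0-C\eps\ge\gamma_0/2$. After division by $\tg_p(z,w)$, Lemma \ref{lin}(i) therefore applies to the equation
\[
\tg_p(z,w)Ph+\tg_y(z,w)h=\eta .
\]
It provides $\zeta=(h,Ph)\in X$ with $\nabla\tg(z,w)\cdot\zeta=\eta$ and $\|\zeta\|_2\le C\|\eta\|_2$. For this $\zeta$, identity \eqref{key} reads $\|\eta\|_2^2=-\int_QG\cdot\zeta$. Hence
\[
\|\eta\|_2\le C\|G\|_2\le C(\|d\|_2+\|\delta\|_2).
\]
By Lemma \ref{first}, $\varphi-\bar\varphi$ is the second component of $G+\eta\nabla\tg(z,w)$, so it satisfies the same bound.
\end{proof}

\section{Second-order conditions for the unperturbed problem}

For $\zeta\in L^2(Q)^2$, let $B(\zeta)=\int_Q\nabla^2K(\bar z,\bar w)\zeta\cdot\zeta$.

\begin{lemma}\label{coer}
There is $\alpha>0$ such that $B(\zeta)\ge\alpha\|\zeta\|_2^2$ for all $\zeta\in X$.
\end{lemma}

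\begin{proof}
Let $0\ne\zeta=(h,k)\in X$ and $v=k+\bar f_yh$. Then $(h,v)\in\mathcal C_2\setminus\{(0,0)\}$, and by the chain rule the integrand of $B(\zeta)$ is
\[
(\bar L_{yy}+\bar e\bar g_{yy})h^2+2(\bar L_{yu}+\bar e\bar g_{yu})hv+(\bar L_{uu}+\bar e\bar g_{uu})v^2+(\bar L_u+\bar e\bar g_u)\bar f_{yy}h^2 .
\]
As $\bar L_u+\bar e\bar g_u=\bar\varphi$, condition \eqref{ssc} says that $B(\zeta)>0$. Condition \eqref{leg} says that $K_{pp}(\bar z,\bar w)\ge\varrho$.

If the lemma fails, there are $\zeta_n=(h_n,k_n)\in X$ with $\|\zeta_n\|_2=1$ and $B(\zeta_n)\to0$. By Lemma \ref{lin}(i), $(h_n)$ is bounded in $\W_0$, hence in $H^1(Q)$. By weak compactness and Rellich's theorem, along a subsequence $h_n\to h$ strongly and $k_n\rightharpoonup k$ weakly in $L^2(Q)$, with $\zeta=(h,k)\in X$. Therefore
\[
B(\zeta_n)=B(\zeta)+B(\zeta_n-\zeta)+o(1)\ge B(\zeta)+\varrho\|k_n-k\|_2^2+o(1).
\]
This forces $\zeta=0$ and $\|k_n\|_2\to0$, contradicting $\|\zeta_n\|_2=1$.
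\end{proof}

\begin{proposition}\label{grow}
There is $\kappa>0$ such that \eqref{growth} holds whenever $\eps$ is small and \eqref{near} holds with $w=\bar w$.
\end{proposition}

\begin{proof}
We have $\bar e\,\tg(z,\bar w)\le0=\bar e\,\tg(\bar z,\bar w)$. Also $\int_Q\nabla K(\bar z,\bar w)\cdot d=0$ by Lemma \ref{first}, since $d\in X$. Taylor's formula at each $(x,t)$, with Lemmas \ref{coer} and \ref{state}, gives
\begin{align*}
J(y,u,\bar w)-J(\bar y,\bar u,\bar w)&\ge\int_Q\big[K(z,\bar w)-K(\bar z,\bar w)\big]\\
&\ge\tfrac12B(d)-C\int_Q|d|^3\ge\big(\tfrac\alpha2-C\eps\big)\|d\|_2^2 .
\end{align*}
Take $C\eps\le\alpha/4$ and use $\|u-\bar u\|_2\le C\|d\|_2$ from Lemma \ref{state}.
\end{proof}

\section{Proof of the main result}

Part (a) of Theorem \ref{main} is Proposition \ref{grow}. For (b), assume \eqref{near} with $\eps$ small, and let $(\varphi,e)\in\Lambda_\infty[(y,u),w]$. Put $\Delta=\tg(z,w)-\tg(\bar z,\bar w)$. Feasibility and \eqref{comp} at both points give
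\begin{equation}\label{mono}
\eta\Delta=-e\,\tg(\bar z,\bar w)-\bar e\,\tg(z,w)\ge0\quad\text{a.e. in }Q.
\end{equation}
By Taylor's formula at each $(x,t)$,
\[
G=\nabla^2K(\bar z,\bar w)d+R_1,\qquad\nabla\tg(z,w)\cdot d=\Delta+R_2,
\]
where $|R_1|+|R_2|\le C(|d|^2+|\delta|)\le C(\eps|d|+|\delta|)$ by Lemma \ref{state}. Since $d\in X$, we may take $\zeta=d$ in \eqref{key}, which becomes
\[
B(d)+\int_Q\eta\Delta=-\int_Q(R_1\cdot d+\eta R_2).
\]
We apply Lemma \ref{coer} and \eqref{mono} on the left, and the Cauchy--Schwarz inequality and Lemma \ref{mult} on the right. This gives
\[
\alpha\|d\|_2^2\le C_0\big(\|d\|_2+\|\delta\|_2\big)\big(\eps\|d\|_2+\|\delta\|_2\big),
\]
with $C_0$ independent of $\eps$ and of $(y,u,w,\varphi,e)$. Decrease $\eps$ so that $4C_0\eps\le\alpha$. If $\|d\|_2>\|\delta\|_2$, dividing by $\|d\|_2$ yields $\alpha\|d\|_2\le\frac\alpha2\|d\|_2+2C_0\|\delta\|_2$. So in all cases
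\[
\|d\|_2\le\max\{1,4C_0/\alpha\}\,\|\delta\|_2 .
\]
Inserting this into Lemmas \ref{state} and \ref{mult} gives \eqref{lip}, and Theorem \ref{main} follows. \hfill$\Box$

\end{document}
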